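\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\Pj}{\mathbf{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\renewcommand{\phi}{\varphi}

\title{\textbf{Clustering in Causal Attention without Stable Manifolds}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives an elementary proof of the clustering theorem of \citet{KPR}.
The theorem says that causal self-attention on the sphere, with identity value
matrix and arbitrary query and key matrices, drives almost every initial
configuration to the position of the first token. The original argument
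classifies the equilibria, linearizes at them, and applies the center-stable
manifold theorem. Ours consists of two differential inequalities and Fubini's
theorem. Adapting a repulsion argument of \citet{FL}, we show that when the
earlier tokens cluster, the next one joins them from every starting point but
one. The same proof covers bounded query and key matrices that vary continuously
with depth.
\end{abstract}

\section{Introduction}

A Transformer \citep{Vaswani} updates a sequence of tokens through successive
layers of self-attention. If depth is treated as time, the tokens become
interacting particles, and normalization confines them to a sphere
\citep{Sander,GLPR}. The basic long-time phenomenon in this model is that the
particles cluster.

Generative models use \emph{causal} attention, in which no token sees its
successors. The mask destroys the gradient structure on which the analysis of
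full attention rests. Nevertheless, the main theorem of
\citet[Theorem~4.1]{KPR} shows that for the identity value matrix, all tokens
converge to the first one from almost every initialization, whatever the query
and key matrices. The delicate point is to show that a token almost never
converges to the antipode of the first. This is where their proof needs invariant
manifold theory, and our aim is to replace that theory by a direct computation.

\medskip
\noindent\textbf{Our contributions.}
We prove the theorem at full strength (Theorem~\ref{thm:main}). Fix the initial
positions of the first $k-1$ tokens, and suppose that these tokens converge to
$\xi=x_1(0)$. One inequality shows that token $k$ converges to $\xi$ or to
$-\xi$. A second shows that two trajectories of token $k$ converging to $-\xi$
would have to move apart, so there is at most one (Lemma~\ref{lem:single}). A
point has measure zero, and Fubini's theorem finishes the proof.

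The whole argument is in Appendix~\ref{app:main}. Besides calculus and Fubini's
theorem, it uses only the well-posedness of Lipschitz ODEs.
Table~\ref{tab:proofs} compares it with the routes through invariant manifolds.
It also yields more information: each token has exactly one exceptional starting
point, which in general is not $-\xi$ (Proposition~\ref{prop:exceptional}).

\begin{table}[t]
\caption{Ingredients of three proofs of the clustering theorem}
\label{tab:proofs}
\centering\small
\begin{tabular}{p{3.4cm}p{4.9cm}p{5.6cm}}
\toprule
Proof & Convergence of a token & Exclusion of the antipode\\
\midrule
\citet{KPR}
& Sign of $\frac{d}{dt}\la x_k,\xi\ra$, through a geometric lemma
& Classification of equilibria, spectrum of the Jacobian, center-stable manifold
theorem\\[3pt]
Via \citet{WKK}
& Chain recurrence for asymptotically autonomous semiflows
& Hyperbolicity of equilibria, stable manifold theorem\\[3pt]
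This work
& Inequality~\eqref{eq:height}
& Inequality~\eqref{eq:repulsion}, Fubini's theorem\\
\bottomrule
\end{tabular}
\end{table}

\medskip
\noindent\textbf{Related work.}
From \citet{KPR} we keep the ideas of treating the tokens in order and of
following the height $\la x_k,\xi\ra$. The closest precedent for the rest is due
to \citet{FL}. In their study of an aggregation equation, they consider the
projection onto the sphere of a converging vector $J(t)$ that does not depend on
position. They show that exactly one trajectory tends to the pole opposite the
limiting direction, and they derive uniqueness from the repulsion of two
solutions near that pole. Lemma~\ref{lem:single} adapts their argument, and we
add two observations. First, attention weights do depend on the position of the
moving token, but the resulting error is multiplied by a factor that tends to
zero. Second, causality lets us vary one token without changing the paths that
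drive it, so a one-particle statement applies to the full system.

For constant parameters, the theorem can also be deduced by fixing $x_1$ and
applying the result of \citet[Corollary~1]{WKK} on triangular systems. That
result in turn rests on the stable manifold theorem and on the theory of
\citet{MST}. \citet{RST} study causal attention with time-dependent parameters
through Lyapunov functions and input-to-state stability, and they too state
convergence to the first token; see the survey of \citet{RSGT}. We therefore
claim no priority for allowing time dependence. Lyapunov estimates for the height
degenerate at the antipode, and Section~\ref{sec:exceptional} shows that
excluding antipodal initial tokens does not remove this difficulty.

Recent work concentrates on other value matrices. \citet{Nguyen} assume distinct
eigenvalues, and statements allowing a single exceptional trajectory appear in
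their Theorems~3.1 and~4.2. \citet{Yi} disproves the two-cluster conjecture of
\citet{KPR} and proves cases of their single-cluster conjecture. For two tokens
in the plane, that paper uses the related fact that only finitely many initial
angles lead to a repelling zero. Both papers quote the case $V=I_d$ from
\citet{KPR}.

\section{Causal attention}
\label{sec:model}

Throughout, $d\ge2$; for $d=1$ the sphere consists of two points and nothing
moves. Let $\Pj_xv=v-\la x,v\ra x$ be the orthogonal projection onto the tangent
space at $x\in\Sph$. Given $d\times d$ matrices $Q,K,V$ and a real parameter
$\beta$, the model of \citet{KPR} for tokens $x_1,\dots,x_n\in\Sph$ is
\begin{equation}
\label{eq:csa}\tag{CSA}
\dot x_k=\Pj_{x_k}\Big(\frac1{Z_k}\sum_{j=1}^k
e^{\beta\la Qx_k,Kx_j\ra}Vx_j\Big),
\qquad
Z_k=\sum_{j=1}^k e^{\beta\la Qx_k,Kx_j\ra}.
\end{equation}
We take $V=I_d$. The matrices $Q$ and $K$ may be constant or, more generally,
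bounded continuous functions of $t\ge0$.

Because $\Pj_xx=0$, the term $j=k$ contributes only to $Z_k$. In particular, the
first token does not move. For $k\ge2$, the paths $x_1,\dots,x_{k-1}$ are
determined by their own initial positions, and $x=x_k$ solves
\begin{equation}
\label{eq:weights}
\dot x=\sum_{j<k}w_j(t,x)\,\Pj_xx_j(t),
\qquad
w_j(t,x)=\frac{e^{\beta\la Qx,Kx_j(t)\ra}}
{e^{\beta\la Qx,Kx\ra}+\sum_{i<k}e^{\beta\la Qx,Kx_i(t)\ra}}.
\end{equation}
Each weight is a smooth positive function of $(Q,K,x_1,\dots,x_{k-1},x)$ on the
whole Euclidean space, and these arguments stay in a fixed closed ball. Hence
there are constants $c,C>0$ such that, for all $t\ge0$ and $x,y\in\Sph$,
\begin{equation}
\label{eq:W}\tag{W}
0\le w_j(t,x)\le C,\qquad
\sum_jw_j(t,x)\ge c,\qquad
|w_j(t,x)-w_j(t,y)|\le C|x-y|.
\end{equation}

All vector fields in this paper are continuous in time, uniformly Lipschitz in
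space, and tangent to a compact manifold. So a unique solution passes through any
given point at any given time. It is defined for all $t\ge0$ and depends
continuously on that point.

\section{Single token dynamics}

We first describe one token driven by prescribed paths with a common limit.

\begin{lemma}
\label{lem:single}
Let $p_1,\dots,p_m:[0,\infty)\to\Sph$ be continuous paths that all converge to
$\xi$. Let $w_1,\dots,w_m$ be continuous functions on $[0,\infty)\times\Sph$
satisfying~\eqref{eq:W}. Then the equation
\begin{equation}
\label{eq:single}
\dot x=\sum_{j=1}^m w_j(t,x)\,\Pj_xp_j(t)
\end{equation}
on $\Sph$ has the following properties:
\begin{itemize}
\item[(i)] every solution converges to $\xi$ or to $-\xi$;
\item[(ii)] at most one solution converges to $-\xi$.
\end{itemize}
\end{lemma}

The proof is in Section~\ref{app:lemma}. Part~(i) holds because, at late times,
the height $\la x,\xi\ra$ can cross a given level in $(-1,1)$ only upwards.
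Part~(ii) holds because the flow expands distances near $-\xi$. No rate of
convergence is required of the paths, and the weights need not converge at all.

\section{Final Configuration}

For constant $Q$ and $K$, the following statement is Theorem~4.1 of \citet{KPR}.

\begin{theorem}
\label{thm:main}
Consider~\eqref{eq:csa} with $V=I_d$, any $\beta$, and any matrices $Q,K$, either
constant or bounded and continuous in $t$. Outside a set of initial
configurations of volume zero in $(\Sph)^n$,
\[
\lim_{t\to\infty}x_k(t)=x_1(0)\qquad\text{for }k=1,\dots,n.
\]
\end{theorem}

The proof, in Section~\ref{app:theorem}, applies Lemma~\ref{lem:single} to the
first token that fails to converge to $x_1(0)$.

\begin{remark}
Condition~\eqref{eq:W} allows individual weights to vanish. The same proof
therefore works for any fixed causal mask under which each token $k\ge2$ attends
to at least one strictly earlier token, such as a sliding window. It also works
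for a sum of finitely many heads with identity value matrices.
\end{remark}

\section{Exceptional initializations}
\label{sec:exceptional}

The second token fails to reach $\xi=x_1(0)$ only if it starts at $-\xi$. If the
same were true of later tokens, one could hope to dispense with
Lemma~\ref{lem:single}(ii) by discarding antipodal initial positions. The next
result rules this out. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}
\label{prop:exceptional}
In the setting of Theorem~\ref{thm:main}, write $\xi=x_1(0)$.
\begin{itemize}
\item[(i)] Let $k\ge2$, and fix $x_1(0),\dots,x_{k-1}(0)$ so that the first $k-1$
tokens converge to $\xi$. Then there is exactly one value of $x_k(0)$ for which
$x_k(t)$ does not converge to $\xi$.
\item[(ii)] If $x_2(0)\ne\pm\xi$, then $x_2(t)\to\xi$, and the exceptional value
of $x_3(0)$ differs from $-\xi$.
\end{itemize}
\end{proposition}

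Thus, for every $Q,K$ and every $n\ge3$, there are initial configurations that
contain no token antipodal to the first and still fail to form a single cluster.
The proof is in Appendix~\ref{app:exceptional}.

\section{Limitations}

Like the original theorem, Theorem~\ref{thm:main} concerns continuous depth, the
identity value matrix, and no feed-forward layers. It does not bound the time
needed to cluster, so it says nothing about meta-stable states. For a general
$V$, the term $\Pj_{x_k}Vx_k$ survives and Lemma~\ref{lem:single} does not apply.
The examples of \citet{Yi} show that a token can then converge to neither pole
from an open set of initializations. Finally, our description of \citet{RST}
relies on the accounts in \citet{RSGT} and \citet{Nguyen}, and we have not made a
line-by-line comparison with that paper. None of our proofs depends on a result
from the works cited.

\appendix

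\section{Final configuration}
\label{app:main}

\subsection{Proof of Lemma~\ref{lem:single}}
\label{app:lemma}

\begin{proof}
(i) Let $x$ be a solution and put $u=\la x,\xi\ra$. Since
$\la\Pj_x\xi,\xi\ra=1-u^2$, writing $p_j=\xi+(p_j-\xi)$ and using~\eqref{eq:W}
gives
\begin{equation}
\label{eq:height}
\dot u\ \ge\ c\,(1-u^2)-C\sum_j|p_j-\xi|.
\end{equation}
The last sum tends to $0$. So for each $r\in(-1,1)$ there is a time after which
$u=r$ implies $\dot u>0$, and from then on $u$ cannot pass from above $r$ to
below $r$. Thus no $r$ lies strictly between $\liminf u$ and $\limsup u$, and $u$
converges. If its limit were in $(-1,1)$, then~\eqref{eq:height} would give
$\liminf\dot u>0$, which is impossible for a bounded function. Hence $u\to\pm1$,
that is, $x\to\pm\xi$.

(ii) Unit vectors $x,y$ satisfy $\la x-y,x\ra=-\la x-y,y\ra=\frac12|x-y|^2$.
Therefore, for every $p\in\mathbb R^d$,
\begin{equation}
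\label{eq:identity}
\la x-y,\ \Pj_xp-\Pj_yp\ra=-\tfrac12\la x+y,p\ra\,|x-y|^2.
\end{equation}
Suppose that two distinct solutions $x$ and $y$ both converge to $-\xi$. By
uniqueness they never meet. Their difference satisfies
\[
\dot x-\dot y=\sum_jw_j(t,x)\,(\Pj_xp_j-\Pj_yp_j)
+\sum_j\big(w_j(t,x)-w_j(t,y)\big)\,\Pj_yp_j.
\]
Take the inner product with $(x-y)/|x-y|^2$. Applying~\eqref{eq:identity} to the
first sum and the Lipschitz bound in~\eqref{eq:W} to the second, we obtain
\begin{equation}
\label{eq:repulsion}
\frac{d}{dt}\log|x-y|\ \ge\
-\frac12\sum_jw_j(t,x)\la x+y,p_j\ra-C\sum_j|\Pj_yp_j|.
\end{equation}
As $t\to\infty$, we have $\la x+y,p_j\ra\to-2$ and
$\Pj_yp_j\to\Pj_{-\xi}\,\xi=0$. By~\eqref{eq:W}, the right-hand side is
eventually at least $c/2$. Then $|x-y|\to\infty$, which contradicts $|x-y|\le2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:theorem}

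\begin{proof}
Let $B_k$ be the set of initial configurations for which $k$ is the smallest
index with $x_k(t)\not\to x_1(0)$. It is a Borel set, because solutions are
continuous in time and in the initial data. The first token is constant, so $B_1$
is empty.

Let $k\ge2$ and fix all initial positions other than $x_k(0)$. This determines
the paths $x_1,\dots,x_{k-1}$. If one of them does not converge to $x_1(0)$, then
no value of $x_k(0)$ gives a point of $B_k$. Otherwise Lemma~\ref{lem:single}
applies to~\eqref{eq:weights}, with $p_j=x_j$ and $\xi=x_1(0)$, and at most one
value of $x_k(0)$ gives a point of $B_k$. Points of $\Sph$ have measure zero, so
$B_k$ has measure zero by Fubini's theorem. The conclusion holds outside
$B_2\cup\dots\cup B_n$.
\end{proof}

\section{Exceptional initializations}
\label{app:exceptional}

\subsection{Proof of Proposition~\ref{prop:exceptional}}

\begin{proof}
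(i) Lemma~\ref{lem:single} gives uniqueness, so we prove existence. The error
term in~\eqref{eq:height} does not depend on $x_k(0)$. Hence there is a time $T$,
common to all solutions, after which $\la x_k,\xi\ra=0$ implies
$\frac{d}{dt}\la x_k,\xi\ra>0$. After $T$, a positive height stays positive.
Consequently the compact sets
\[
F_t=\{x_k(0)\in\Sph:\ \la x_k(t),\xi\ra\le0\},\qquad t\ge T,
\]
decrease with $t$. Each is nonempty, as we see by solving backwards from
$x_k(t)=-\xi$. They therefore have a common point, and the solution starting
there does not converge to $\xi$.

(ii) Take $x_3(0)=-\xi$. The first three tokens start on the great circle through
$\xi$ and $x_2(0)$. They remain on it, because the vector field
in~\eqref{eq:csa} is tangent to the set of such configurations. Choose angles on
this circle with $\phi_1=0$, $\phi_2(0)\in(0,\pi)$ and $\phi_3(0)=\pi$. Then
\[
\dot\phi_2=-a\sin\phi_2,\qquad
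\dot\phi_3=-b_1\sin\phi_3-b_2\sin(\phi_3-\phi_2),
\]
where the weights $a,b_1,b_2$ are bounded functions of time with a positive lower
bound. So $\phi_2$ stays in $(0,\pi)$ and decreases to $0$, which proves
$x_2(t)\to\xi$.

It follows that $\dot\phi_3<0$ whenever $\phi_3\in[\phi_2(0),\pi]$, and that
$\dot\phi_3>0$ whenever $\phi_3=0$. Thus $\phi_3$ reaches some
$\alpha\in(\phi_2(0),\pi)$ and stays in $[0,\alpha]$ afterwards. In particular
$x_3(t)\not\to-\xi$, and Lemma~\ref{lem:single}(i) gives $x_3(t)\to\xi$. Hence
$-\xi$ is not the exceptional value of $x_3(0)$.
\end{proof}

\end{document}
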